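\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}_0}
\newcommand{\pr}{\epsilon}
\newcommand{\tz}{\tilde z}
\newcommand{\zeq}{z^{\mathrm{eq}}}
\newcommand{\T}{^\top}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fin}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Exact Lifting of Reduced-Order Safety Certificates\\ under Exponentially Stable Fast Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

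\begin{document}
\maketitle

\begin{abstract}
Safety filters are commonly designed on a reduced-order model and then run in feedback with a fast subsystem, such as an actuator or an optimization algorithm. Sufficient conditions for safety to survive this interconnection are known. We give necessary and sufficient ones, for a fixed controller, globally Lipschitz dynamics, a closed safe set, and exponentially stable fast dynamics. First, at every timescale separation, we determine exactly which slow states and initial error levels are safe against all fast subsystems with a given time constant and gain. They are described by a composite barrier whose reduced-order part is the largest semicontinuous solution of one inequality on the slow state space. Second, for initial errors up to the steady tracking lag, we show that some timescale separation makes this whole class safe if and only if there is a barrier function whose margin is proportional to the speed of the reduced-order model. We locate the critical timescale up to a factor that tends to one as the best such margin tends to zero. Third, when the fast subsystem may act on every slow coordinate, we construct a single fast subsystem, depending only on the dimension, that defeats every design without this margin. For invariance of a smooth compact set of relative degree one, a scalar linear lag adapted to the design does the same.
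\end{abstract}

\section{Introduction}

The model on which a safety filter is designed is rarely the system on which it runs. Motor currents, tracking loops, and numerical solvers are usually replaced by their steady states, and a Control Barrier Function (CBF)~\cite{ames2019} is built for the model that remains, see the survey~\cite{cohen2024}. One must then decide whether the resulting certificate says anything about the actual system.

The usual approach subtracts a Lyapunov function of the neglected dynamics from the reduced-order CBF. It appears in model-free safe tracking~\cite{molnar2022} and, more recently, in the transfer of certificates through simulation functions~\cite{bousias2026} and in layered architectures~\cite{ames2026}. Unmodeled input dynamics have also been handled by integral quadratic constraints~\cite{seiler2022}, and sector-bounded uncertainty by input-dependent margins~\cite{buch2022}.

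A related line of work uses singular perturbations~\cite[Ch.~11]{khalil2002}. It includes two-timescale filters for networks~\cite{dallanese2026} and adaptive filters with practical safety guarantees~\cite{krishnamurthy2026}. Our starting point is the theorem of Di~Gregorio, Carnevale, and Notarstefano~\cite{dcn2026a}. They consider a reduced-order CBF $h$ with a compact zero-superlevel set and a constant margin $\eta>0$, together with a Lyapunov function $U$ for the boundary layer. They prove that $h-U$ certifies safety of the interconnection once the timescales are sufficiently separated. In~\cite{dcn2026b}, under the same margin, they obtain nested certified sets that recover the reduced-order set in the singular limit.

These lifting results are sufficient conditions. They do not tell whether a margin is needed, whether composite barriers miss safe states, or how much timescale separation is really required. Converse barrier theorems such as~\cite{liu2020,maghenem2022} do not settle these questions, because they concern additive disturbances of positive size. The error of a fast subsystem behaves differently: it has memory, it is generated by the motion of the plant, and it dies out when the plant stops.

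The main contribution of this paper is a converse theory of safety lifting, for a fixed controller, Lipschitz dynamics, and exponentially stable boundary layers. We summarize a fast subsystem by a time constant $\tau$ and a gain $k$, computed from constants of the kind used in~\cite{dcn2026a}. Theorem~\ref{th:exact} shows that, for every $(\tau,k)$, composite barriers with a semicontinuous reduced-order part lose nothing in the worst case over this class: each pair of slow state and error level is either certified or unsafe for some member of the class. Theorem~\ref{th:margin} shows that, for initial errors up to the steady lag, the class is safe for small $\tau$ exactly when the design has a margin proportional to its speed. It also bounds the critical $\tau$ from both sides. The last two theorems show that, in two settings, the margin is needed even if the timescale may be tuned separately for each fast subsystem. Theorem~\ref{th:universal} treats arbitrary closed sets and unstructured coupling, with one test subsystem that serves for all designs. Theorem~\ref{th:lag} treats smooth compact sets of relative degree one, with a scalar linear lag.

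Several tools are borrowed. Dominating unmodeled dynamics by a low-dimensional comparison system is standard in adaptive control~\cite{jiang1998} and in reduced-order predictive control~\cite{loehning2014,pabon2026}. What we add is that, for our class, the comparison is exact. This parallels the necessity of small-gain conditions~\cite{shamma1994}. We also use invariance kernels and tangency conditions~\cite{aubin1991,clarke1998}, the embedding of a shift in a flow~\cite{smale1967}, and the tracking of a guide by extremal aiming~\cite{krasovskii1988}.

Section~\ref{sec:prelim} recalls the invariance conditions we need, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:scenarios} presents two scenarios. Section~\ref{sec:main} contains the main results, which Section~\ref{sec:examples} applies to examples. The proofs are in the Appendix.

\paragraph*{Notation}
Norms are Euclidean, $\B$ is the closed unit ball of the relevant space, and $\Pi_\rho$ is the projection onto $\rho\B$. The map $(v,\rho)\mapsto\Pi_\rho(v)$ is Lipschitz. The operator $\col$ stacks vectors. If $H(x)$ is finite, we set
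\[
D^+H(x;v):=\limsup_{t\downarrow0,\;v'\to v}\frac{H(x+tv')-H(x)}{t}.
\]

\section{Preliminaries on Set Invariance}\label{sec:prelim}

Consider the system
\begin{equation}\label{eq:generic}
\dot y(t)=\psi(y(t),e(t)),\qquad e(t)\in\B,
\end{equation}
where $e$ is measurable, and $\psi$ is continuous and $\Lambda$-Lipschitz in $y$. A set is \emph{forward invariant} if no solution that starts in it leaves it, whatever the input. The \emph{invariance kernel} of a closed set consists of the points from which all solutions remain in that set. It is closed, by continuous dependence on the initial state, and it is forward invariant. A vector $v$ is \emph{tangent} to $\cK$ at $y$ if $y+t_iv_i\in\cK$ for some $t_i\downarrow0$ and $v_i\to v$.

\begin{lemma}\label{lem:inv}
For a closed set $\cK$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cK$ is forward invariant for~\eqref{eq:generic}.
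\item[(ii)] $\psi(y,e)$ is tangent to $\cK$ at $y$ for all $y\in\cK$ and $e\in\B$.
\item[(iii)] $\cK=\{h\ge0\}$ for a $C^1$ function $h$ that satisfies $\nabla h(y)\T\psi(y,e)\ge-\gamma|h(y)|$ for some $\gamma\ge0$, all $y$, and all $e\in\B$.\fin
\end{enumerate}
\end{lemma}
The equivalence of (i) and (ii) is classical~\cite{aubin1991,clarke1998}. As in~\cite{konda2021}, the inequality in (iii) is imposed outside $\cK$ as well, so $\nabla h$ may vanish on the boundary. A proof is included in Appendix~\ref{app:inv}.

\section{Exact Safety Lifting: Problem Statement}\label{sec:problem}

We study closed loops of the form
\begin{subequations}\label{eq:full}
\begin{align}
\dot x(t)&=\varphi(x(t),d(t)),\qquad d(t)=a(z(t),x(t)),\\
\pr\dot z(t)&=g(z(t),x(t)),
\end{align}
\end{subequations}
with slow state $x\in\R^n$, fast state $z\in\R^p$, and timescale parameter $\pr>0$. The signal $d\in\R^m$ is the error that the fast subsystem injects into the plant. The controller is fixed and is included in $\varphi$, $a$, and $g$.

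\subsection{Reduced-Order Model}

The reduced-order model is $\dot x=F(x)$, where $F(x):=\varphi(x,0)$. Safety means that $x(t)$ remains in a set $\cS$.

\begin{assumption}\label{ass:plant}
The set $\cS\subsetneq\R^n$ is closed, and there is $L>0$ such that
$\norm{\varphi(x,d)-\varphi(x',d')}\le L\norm{x-x'}+\norm{d-d'}$
for all $x,x',d,d'$.\fin
\end{assumption}
The unit constant in $d$ is a choice of scale. The map $\varphi$ records where the error enters. For a plant $\dot x=f(x,u)$ whose controller $\pi$ is applied inexactly, one takes $\varphi(x,d)=f(x,\pi(x)+d)$. If nothing is known about the coupling, one takes $m=n$ and
\begin{equation}\label{eq:unstructured}
\varphi(x,d)=F(x)+d,
\end{equation}
which we call the \emph{unstructured} case. The slow system $\dot x=f(x,z,\pi(x))$ of~\cite{dcn2026a} has this form, with $a(z,x)=f(x,z,\pi(x))-F(x)$.

\subsection{Boundary Layer System}

\begin{assumption}\label{ass:eq}
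The maps $g$ and $a$ are Lipschitz. There are $L_z,L_a>0$ and an $L_z$-Lipschitz map $\zeq:\R^n\to\R^p$ such that $g(\zeq(x),x)=0$ and $\norm{a(z,x)}\le L_a\norm{z-\zeq(x)}$ for all $x,z$.\fin
\end{assumption}

\begin{assumption}\label{ass:bl}
There are a $C^1$ function $U:\R^p\to\R$ and $b_1,\dots,b_4>0$ such that, for all $\tz$ and $x$,
\[
b_1\norm{\tz}^2\le U(\tz)\le b_2\norm{\tz}^2,\qquad
\nabla U(\tz)\T g(\tz+\zeq(x),x)\le-b_3\norm{\tz}^2,\qquad
\norm{\nabla U(\tz)}\le b_4\norm{\tz}.
\]
\fin
\end{assumption}
These are global versions of the hypotheses on the fast subsystem in~\cite{dcn2026a}, without differentiability of $\zeq$. An \emph{admissible fast subsystem} is a pair $(g,a)$, of any order $p$, together with data satisfying Assumptions~\ref{ass:eq} and~\ref{ass:bl}. With $\tz:=z-\zeq(x)$, its \emph{error level}, \emph{time constant}, and \emph{gain} are
\begin{equation}\label{eq:Wtk}
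W(x,z):=L_a\sqrt{U(\tz)/b_1},\qquad \tau:=\frac{2b_2}{b_3}\pr,\qquad k:=\frac{L_aL_zb_4}{2b_1}.
\end{equation}
Along solutions, $\dot U\le-b_3U/(b_2\pr)+b_4L_z\sqrt{U/b_1}\,\norm{\dot x}$ almost everywhere. Moreover, $\sqrt U$ is Lipschitz, and $\dot W=0$ at almost every time at which $W=0$. Hence
\begin{equation}\label{eq:gauge}
\norm{d}\le W,\qquad \dot W\le-W/\tau+k\norm{\dot x}\quad\text{almost everywhere}.
\end{equation}

Let $\cF(\tau,k)$ be the class of all interconnections~\eqref{eq:full} with the given $\varphi$ and with an admissible fast subsystem of time constant $\tau$ and gain $k$. Decreasing $b_3$ or increasing $L_z$ does not change $W$, so this class grows with $\tau$ and $k$. Our first goal is to find exactly the pairs $(x(0),W(0))$ that are safe for the whole class.

Our second goal is to decide when a small $\tau$ suffices. Fix a nonempty initial set $\cX\subseteq\cS$, for example $\cX=\cS$. When the plant moves at speed $\norm{F}$, the bound~\eqref{eq:gauge} settles at the \emph{steady lag} $k\tau\norm{F}$. We allow initial errors up to this level.

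\begin{definition}\label{def:safe}
A member of $\cF(\tau,k)$ is \emph{safe from $\cX$} if $x(t)\in\cS$ for all $t\ge0$ whenever $x(0)\in\cX$ and $W(0)\le k\tau\norm{F(x(0))}$. The \emph{critical time constant} $\tau^\star(k)$ is the supremum of the $\tau>0$ for which every member of $\cF(\tau,k)$ is safe from $\cX$. It is zero if there is no such $\tau$.\fin
\end{definition}

\section{Motivating Scenarios}\label{sec:scenarios}

In both scenarios the plant is $\dot x=f(x,z)$, with $f$ Lipschitz and $1$-Lipschitz in $z$. We take $\varphi(x,d)=f(x,\zeq(x)+d)$, $a=\tz$, and $U=\norm{\tz}^2$.

\subsection{Actuator Dynamics}

Let $z$ be a vector of motor currents with $\pr\dot z=\pi(x)-Rz-Kx$. Here $R$ is symmetric positive definite, $Kx$ is the back-electromotive force, and $\pi$ is $L_\pi$-Lipschitz. Then $\zeq(x)=R^{-1}(\pi(x)-Kx)$, and we may take $\tau=\pr/\lambda_{\min}(R)$ and $k=(L_\pi+\norm K)/\lambda_{\min}(R)$. The motion of the plant excites the actuator even when the command is constant.

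\subsection{Optimization Algorithm in the Loop}

Let the ideal input $\zeq(x)$ minimize a $\mu$-strongly convex cost $\ell(\cdot,x)$, and let it be computed by $\pr\dot z=-\nabla_z\ell(z,x)$. Suppose that $\nabla_z\ell$ is Lipschitz, with constant $L_\ell$ in $x$. Then we may take $\tau=\pr/\mu$ and $k=L_\ell/\mu$. A guarantee for $\cF(\tau,k)$ remains valid if the solver is replaced by any admissible one with the same two constants.

\section{Exact Safety Lifting: Main Results}\label{sec:main}

\subsection{The Exact Safe Set at Every Timescale}

In the next definition, $H(x)$ is the error level that is tolerated at $x$. The value $-\infty$ means that even a zero error is not tolerated.

\begin{definition}\label{def:cert}
A \emph{$(\tau,k)$-certificate} is an upper semicontinuous function $H:\R^n\to\{-\infty\}\cup[0,+\infty]$, equal to $-\infty$ outside $\cS$, such that
\begin{equation}\label{eq:cert}
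D^+H\big(x;\varphi(x,d)\big)\ge-\frac{H(x)}{\tau}+k\norm{\varphi(x,d)}\qquad\text{whenever }\norm d\le H(x).
\end{equation}
If $H(x)=+\infty$, we read~\eqref{eq:cert} as $\limsup H(x+tv')=+\infty$ for $t\downarrow0$ and $v'\to\varphi(x,d)$.\fin
\end{definition}
Where $H$ is differentiable, the left-hand side of~\eqref{eq:cert} is $\nabla H(x)\T\varphi(x,d)$. The condition involves neither the fast state nor its dimension.

\begin{theorem}\label{th:exact}
Let Assumption~\ref{ass:plant} hold and let $\tau,k>0$.
\begin{enumerate}
\item[(i)] For every $(\tau,k)$-certificate $H$ and every member of $\cF(\tau,k)$, the set
\[
\cC_H:=\{(x,z)\mid W(x,z)\le H(x)\}\subseteq\cS\times\R^p
\]
is forward invariant.
\item[(ii)] There is a $(\tau,k)$-certificate $H^\star$ with the following property. If $r_0\ge0$ and $r_0>H^\star(x_0)$, then some member of $\cF(\tau,k)$ has a solution with $x(0)=x_0$ and $W(0)=r_0$ that violates $x(t)\in\cS$. This member can be chosen with $p=n+2$, $U=\norm{\tz}^2$, and $\zeq$ linear.
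\end{enumerate}
Hence $H^\star$ is the largest certificate, and the pair $(x_0,r_0)$ is safe for all of $\cF(\tau,k)$ if and only if $r_0\le H^\star(x_0)$.\fin
\end{theorem}
The proof is in Appendix~\ref{app:exact}. Set $h:=b_1H^2/L_a^2$ where $H\ge0$, and $h:=-\infty$ elsewhere. Then $\cC_H=\{h(x)-U(\tz)\ge0\}$, which is the composite form of~\cite{dcn2026a}. Once $h$ may be semicontinuous and depend on the timescale, no analysis that knows the fast subsystem only through $(\tau,k)$ and $W(0)$ can certify more.

\subsection{The Margin That Lifting Requires}

For $\delta>0$, consider the reduced-order model with a disturbance proportional to its speed,
\begin{equation}\label{eq:rel}
\dot x=\varphi\big(x,\delta\norm{F(x)}e\big),\qquad e\in\B.
\end{equation}
The \emph{speed margin} $\delta^\star$ is the supremum of the $\delta>0$ for which all solutions of~\eqref{eq:rel} from $\cX$ remain in $\cS$. It is zero if there is no such $\delta$.

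\begin{theorem}\label{th:margin}
Let Assumption~\ref{ass:plant} hold and let $k>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\tau^\star(k)>0$.
\item[(b)] $\delta^\star>0$.
\item[(c)] There are $\delta>0$, $\gamma\ge0$, and a $C^1$ function $h$ with $\cX\subseteq\cC:=\{h\ge0\}\subseteq\cS$ such that
\begin{equation}\label{eq:speedcbf}
\nabla h(x)\T\varphi(x,d)\ge-\gamma|h(x)|\qquad\text{for all }x\in\R^n\text{ and }\norm d\le\delta\norm{F(x)}.
\end{equation}
\end{enumerate}
If (c) holds and $\tau\le\delta/((1+\delta)(k+L\delta))$, then a $(\tau,k)$-certificate is given by $H=-\infty$ outside $\cC$ and
\begin{equation}\label{eq:explicit}
H(x)=\delta\norm{F(x)}+c\,\dist(x,\R^n\setminus\cC)\ \text{ on }\cC,\qquad c:=\max\{0,\,1/\tau-k-L(1+2\delta)\}.
\end{equation}
Finally, if $\delta^\star<\min\{1,k/L\}$, then
\begin{equation}\label{eq:sharp}
\frac{\delta^\star}{(1+\delta^\star)(k+L\delta^\star)}\le\tau^\star(k)\le\frac{\delta^\star}{(1-\delta^\star)(k-L\delta^\star)}.
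\end{equation}
\fin
\end{theorem}
The proof is in Appendix~\ref{app:margin}.

\paragraph{Form of the margin}
If $\varphi(x,d)=F(x)+G(x)d$ for the errors in~\eqref{eq:speedcbf}, that condition becomes
\[
\nabla h\T F\ge-\gamma|h|+\delta\norm{G\T\nabla h}\,\norm{F}.
\]
For a control-affine plant, this is a second-order cone constraint on the input. The margin vanishes when the plant is at rest, so equilibria may lie on the boundary of $\cC$, which a constant margin forbids. By Lemma~\ref{lem:inv}, the constant margin $\eta$ of~\cite{dcn2026a,dcn2026b} on a compact set $\cC\supseteq\cX$ gives $\delta^\star\ge\eta/(\max_\cC\norm{\nabla h}\max_\cC\norm F)$, so it is a special case of (b).

\paragraph{Timescale separation}
By~\eqref{eq:sharp}, for fixed $k$ and $L$ we have $\tau^\star(k)=(\delta^\star/k)(1+O(\delta^\star))$ as $\delta^\star\to0$. The required separation is thus a robustness margin of the reduced-order model divided by the gain. As $\tau\to0$, the sets certified by~\eqref{eq:explicit} exhaust $\operatorname{int}\cC\times\R^p$. This recovery property was proved in~\cite{dcn2026b} for compact sets with a constant margin.

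\subsection{Failure for a Single Fast Subsystem}

Condition (a) asks for one threshold for a whole class. One might hope to avoid the margin by asking only for the following property.
\begin{enumerate}
\item[(d)] Every admissible fast subsystem has its own $\bar\pr>0$ such that~\eqref{eq:full} is safe from $\cX$ for all $\pr\in(0,\bar\pr)$.
\end{enumerate}
Theorem~\ref{th:margin} shows that (b) implies (d). The next two theorems give the converse in two settings.

\begin{theorem}\label{th:universal}
There are an absolute constant $c_0>0$ and, for each $n$, one admissible fast subsystem, with $k=1$ and $\tau=2\pr$, that has the following property. For every unstructured plant~\eqref{eq:unstructured} and set $\cS$ satisfying Assumption~\ref{ass:plant}, and every nonempty $\cX\subseteq\cS$, the interconnection is not safe from $\cX$ whenever
\[
\delta^\star/c_0<\pr\le c_0/(1+L).
\]
In particular, in the unstructured case, (a), (b), (c), and (d) are equivalent.\fin
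\end{theorem}
The proof is in Appendix~\ref{app:universal}. The test subsystem does not depend on $F$, $\cS$, $\cX$, or $\pr$. A design that is safe with it for arbitrarily small values of $\pr$ therefore satisfies (d).

For smooth sets, a much simpler subsystem suffices, and the fast state can start at its equilibrium.

\begin{theorem}\label{th:lag}
Let Assumption~\ref{ass:plant} hold, let $\partial\varphi/\partial d$ exist and be continuous, and set $G(x):=\frac{\partial\varphi}{\partial d}(x,0)$. Let $\cX=\cS=\{h\ge0\}$ be compact, where $h$ has a locally Lipschitz gradient and $G\T\nabla h\ne0$ on $\{h=0\}$. Then each of (a), (b), (c), and (d) is equivalent to the existence of $\eta>0$ such that
\begin{equation}\label{eq:angle}
\nabla h(x)\T F(x)\ge\eta\norm{F(x)}\qquad\text{whenever }h(x)=0.
\end{equation}
If there is no such $\eta$, there are $\nu\in\R^n$ and $\beta\in\R^m$ such that, for every sufficiently small $\pr$, the interconnection with the scalar lag
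\begin{equation}\label{eq:lag}
\pr\dot z=\nu\T x-z,\qquad d=(\nu\T x-z)\beta
\end{equation}
has a solution with $x(0)\in\cS$ and $z(0)=\nu\T x(0)$ that leaves $\cS$.\fin
\end{theorem}
The proof is in Appendix~\ref{app:lag}. Under these hypotheses, suppose that $F$ has no zero on the boundary. By compactness, \eqref{eq:angle} is then equivalent to a CBF inequality with a constant margin, so the margin assumed in~\cite{dcn2026a} is necessary. Moreover, a filter without margin fails (d) if its constraint is active at a boundary point that is not an equilibrium.

\section{Worked Examples}\label{sec:examples}

All three examples are unstructured and have $\cX=\cS$.

\subsection{Approaching a Wall}

Let $n=1$, $\cS=[0,\infty)$, and $F(x)=-Lx$. The plant converges to the wall, so no constant margin is available. We claim that
\[
\tau^\star(k)=(\sqrt k+\sqrt L)^{-2}.
\]
The polynomial $P(q):=(q+k)(q+L)-q/\tau$ has a nonnegative root exactly when $\tau$ is at most this value. In that case, let $q_+$ be its largest root, and set $H(x)=q_+x$ on $\cS$. If $|d|\le q_+x$, then $|\varphi(x,d)|\le(q_++L)x$, so $H$ satisfies~\eqref{eq:cert}.

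Conversely, take $e\equiv-1$ in the comparison system~\eqref{eq:env} of Appendix~\ref{app:exact}. While $x>0$, the ratio $q=r/x$ satisfies $\dot q=P(q)$. It escapes in finite time if $q(0)>q_+$, or if $P$ has no nonnegative root. At that time $x=0$ and $\dot x=-r<0$. Hence $H^\star(x)=q_+x$ on $\cS$ up to the threshold, while beyond it $H^\star(x)=-\infty$ for all $x>0$. Since $q_+\ge\sqrt{kL}\ge k\tau L$ up to the threshold, the claim follows. For $k=L$ the threshold is $1/(4L)$, the critical damping of $\dot x=z$, $\tau\dot z=-Lx-z$.

\subsection{Circling Inside a Disc}

Let $\cS$ be the unit disc and $F(x)=\col(-\alpha x_1-x_2,\;x_1-\alpha x_2)$ with $\alpha\ge0$, so that $L=\sqrt{1+\alpha^2}$. Lemma~\ref{lem:inv} gives $\delta^\star=\alpha/L$. For $\alpha=0$, the reduced-order model is safe, but no timescale separation makes the class safe. For $\alpha=0.01$ and $k=1$, \eqref{eq:sharp} gives $0.0098\le\tau^\star\le0.0103$.

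\subsection{Repairing a Design Without Moving Its Equilibria}

Let $\cS$ be compact and convex, have diameter $D$, and contain a ball with center $x_c$ and radius $\varrho>0$. Let $\pi_0$ be any Lipschitz controller that keeps $\cS$ invariant for $\dot x=u$. For $0<\theta<1/D$, define
\[
\pi(x):=\pi_0(x)+\theta\norm{\pi_0(x)}(x_c-x)
\]
on $\cS$, and extend it by composing with the projection onto $\cS$. Then $\pi$ and $\pi_0$ have the same zeros in $\cS$. Every outward unit normal $\nu$ satisfies $\nu\T\pi\le-\theta\varrho\norm{\pi_0}\le-\theta\varrho\norm\pi/2$. By Lemma~\ref{lem:inv}, the design $F=\pi$ has $\delta^\star\ge\theta\varrho/2>0$.

\section{Conclusions}

For Lipschitz systems with exponentially stable fast dynamics, we found the exact worst-case safe set at every timescale and showed that it has composite form. For initial errors up to the steady lag, a margin proportional to speed is necessary and sufficient for lifting. When this margin is small, it determines the critical timescale to first order.

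The results concern a fixed controller and a class of fast subsystems, and a particular known subsystem may tolerate more. The optimal certificate is guaranteed only to be semicontinuous. The equivalence with (d) is proved only in the settings of Theorems~\ref{th:universal} and~\ref{th:lag}.

\appendix

\subsection{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

We may assume that $\cK$ is neither empty nor the whole space. Constant inputs show that (i) implies (ii). Under (ii), let $\bar y$ be a point of $\cK$ nearest to $y(t)$. Then $(y-\bar y)\T\psi(\bar y,e)\le0$, so $\frac{d}{dt}\dist(y,\cK)^2\le2\Lambda\dist(y,\cK)^2$ almost everywhere, and (i) follows. Under (iii), $\dot h\ge\gamma h$ while $h\le0$, so $h$ cannot become negative and (i) holds.

It remains to derive (iii) from (i). Let $s(y):=\dist(y,\cK^c)-\dist(y,\cK)$, which is $1$-Lipschitz and satisfies $\cK=\{s\ge0\}$. Let $\Phi_t$ be the flow for a constant input $e$. For $t\ge0$, it is a homeomorphism that maps $\cK$ into itself and changes distances by a factor between $\exp(-\Lambda t)$ and $\exp(\Lambda t)$. Hence
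\begin{equation}\label{eq:sd}
s(\Phi_t(y))\ge s(y)-(\exp(\Lambda t)-1)|s(y)|,
\end{equation}
and $\nabla s\T\psi(\cdot,e)\ge-\Lambda|s|$ wherever $s$ is differentiable.

Let $\chi$ be the odd function that equals $0$ on $[0,2]$, equals $1$ on $[3,\infty)$, and is affine in between. Let $u_\sigma$ be the convolution of $\chi(s/\sigma)$ with a smooth probability density supported in $\sigma\B$, and set $h:=\int_0^1\sigma u_\sigma\,d\sigma$. Since $\sigma\norm{\nabla u_\sigma}\le1$, the function $h$ is $C^1$.

The function $u_\sigma$ vanishes near $y$ if $|s(y)|<\sigma$. It equals $\operatorname{sign}s(y)$ at $y$ if $|s(y)|\ge4\sigma$, and it never has the opposite sign. Thus $h$ and $s$ have the same sign, and $|h|\ge\min\{1,|s|\}^2/32$. Only points $y'$ with $\norm{y'-y}\le\sigma$ and $|s(y')|\le3\sigma$ contribute to $\nabla u_\sigma(y)$, and at almost all of them $\nabla s(y')\T\psi(y,e)\ge-4\Lambda\sigma$. Therefore $\nabla u_\sigma\T\psi\ge-4\Lambda$, and
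\[
\nabla h\T\psi\ge-2\Lambda\min\{1,|s|\}^2\ge-64\Lambda|h|.
\]
\fin

\subsection{Proof of Theorem~\ref{th:exact}}\label{app:exact}

The idea is to show that, as far as safety is concerned, the class $\cF(\tau,k)$ is equivalent to the single comparison system
\begin{equation}\label{eq:env}
\dot x=\varphi(x,re),\qquad \dot r=-r/\tau+k\norm{\varphi(x,re)},\qquad e\in\B.
\end{equation}
This system has the form~\eqref{eq:generic} and preserves $r\ge0$. For an upper semicontinuous $H$ with values in $\{-\infty\}\cup[0,+\infty]$, define the closed set $\cK_H:=\{(x,r)\mid0\le r\le H(x)\}$.

\emph{Step 1: $\cK_H$ is forward invariant for~\eqref{eq:env} if and only if~\eqref{eq:cert} holds.}
Assume~\eqref{eq:cert}. Let $(x,r)\in\cK_H$ and $e\in\B$, and let $(v,\omega)$ be the corresponding velocity in~\eqref{eq:env}. There are $t_i\downarrow0$ and $v_i\to v$ with
\[
H(x+t_iv_i)\ge r+t_i\omega-o(t_i).
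\]
If $r=H(x)$, this is~\eqref{eq:cert}. If $r<H(x)$, it holds because~\eqref{eq:cert} provides a sequence with $\liminf H(x+t_iv_i)\ge H(x)$. Set $r_i:=\min\{r+t_i\omega,H(x+t_iv_i)\}$. For large $i$ we have $r_i\ge0$, since $H$ takes no finite negative values and $\omega\ge0$ when $r=0$. Also $(r_i-r)/t_i\to\omega$. Thus $(v,\omega)$ is tangent to $\cK_H$, and Lemma~\ref{lem:inv} gives invariance.

Conversely, let $\cK_H$ be invariant and $\norm d\le r\le H(x)$. Start~\eqref{eq:env} at $(x,r)$ with a constant $e$ such that $re=d$. The solution is $C^1$ and satisfies $H(x(t))\ge r(t)$. We obtain~\eqref{eq:cert} by taking $r=H(x)$ if this value is finite, and $r$ arbitrarily large otherwise.

\emph{Step 2: proof of (i).}
Given a solution of~\eqref{eq:full} that starts in $\cC_H$, solve $\dot r=-r/\tau+k\norm{\dot x}$ with $r(0)=W(0)$. By~\eqref{eq:gauge}, $\norm d\le W\le r$. Hence $(x,r)$ solves~\eqref{eq:env} for a measurable $e$, and Step~1 gives $W(t)\le r(t)\le H(x(t))$.

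\emph{Step 3: construction of $H^\star$.}
Let $\cK^\star$ be the invariance kernel of $\cS\times[0,\infty)$ for~\eqref{eq:env}. If $(x,r)$ is a solution with $r\ge0$, then so is $(x,\,r+\lambda\exp(-t/\tau))$ for every $\lambda\ge0$, with $e$ rescaled to keep $re$ unchanged. Therefore $(x,r)\in\cK^\star$ implies $(x,r')\in\cK^\star$ for $0\le r'\le r$. Define
\[
H^\star(x):=\sup\{r\mid(x,r)\in\cK^\star\},
\]
with $\sup\emptyset=-\infty$. Since $\cK^\star$ is closed, $H^\star$ is upper semicontinuous and $\cK^\star=\cK_{H^\star}$. By Step~1, $H^\star$ is a certificate.

\emph{Step 4: a regular unsafe solution.}
Let $r_0\ge0$ and $r_0>H^\star(x_0)$. We may assume $x_0\in\cS$, since otherwise system~\eqref{eq:real} below with $A=0$ and $B=0$ proves (ii). Some solution of~\eqref{eq:env} from $(x_0,r_0)$ has $x(T)\notin\cS$ for some $T>0$. The complement of $\cS$ is open, and $x(T)$ depends continuously on $e\in L^1([0,T];\B)$ by Gronwall's inequality. We may therefore take $e$ smooth, with $\norm e\le1-2\theta$ for some $\theta>0$. Then $d:=re$ and $\dot x$ are Lipschitz on $[0,T]$.

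If $r_0=0$, then $F(x_0)\ne0$, because otherwise the solution is constant. In that case $\dot r(0)>0$. In all cases, there is $c_1>0$ such that $r(t)\ge c_1t$ on $[0,T]$.

\emph{Step 5: a fast trajectory.}
We build a curve $w$ that points almost opposite to $\dot x$, so that the motion of the plant excites it as much as possible. Two small extra coordinates record the time. Let $Ex:=\col(x,0,0)\in\R^{n+2}$. For $\kappa>0$, choose a smooth $v$ with $v(0)=\dot x(0)$ and $\norm{v-\dot x}\le\kappa$, and set
\[
N(t):=\col\big(-v(t),\ \kappa(t+r_0),\ \kappa t(t+r_0)\big),\qquad \nu:=N/\norm N.
\]
The vector $N$ never vanishes, and $\norm{N+E\dot x}\le c_2\kappa$ with $c_2$ independent of $\kappa$. Hence
\[
-\nu\T E\dot x\ge\norm N-c_2\kappa\ge\norm{\dot x}-2c_2\kappa.
\]
Define $\rho$ and $w$ by
\begin{equation}\label{eq:rho}
\dot\rho=-\rho/\tau-k\nu\T E\dot x,\qquad\rho(0)=r_0,\qquad w:=\rho\nu.
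\end{equation}
Then $\rho(t)\ge r(t)-2kc_2\kappa t$. Fix $\kappa$ so small that $\rho\ge(1-\theta)r$ on $[0,T]$. It follows that $\norm d\le\norm w$. The derivative $\dot w$ is Lipschitz.

Whenever $t+r_0>0$, we have $w_{n+1}(t)>0$ and $t=w_{n+2}(t)/w_{n+1}(t)$, so $\dot w(t)\ne0$. If $r_0=0$, then $w(0)=0$ and $\dot w(0)=-kEF(x_0)\neq0$. Thus $w$ is an injective $C^1$ curve on $[0,T]$ with nonvanishing derivative, and its inverse is Lipschitz.

\emph{Step 6: the fast subsystem.}
On $w([0,T])\cup\{0\}$, define
\[
A(w(t)):=\tau\dot w(t)+\tau kE\dot x(t)+w(t),\qquad B(w(t)):=d(t),\qquad A(0):=0,\qquad B(0):=0.
\]
By Step~5, these definitions agree at $w(0)$ when $r_0=0$, and the curve stays away from the origin when $r_0>0$. Both maps are Lipschitz. They satisfy
\begin{equation}\label{eq:AB}
w\T A(w)=0,\qquad\norm{B(w)}\le\norm w,
\end{equation}
where the first identity follows from~\eqref{eq:rho}. Extend them componentwise to Lipschitz maps on $\R^{n+2}$. Then replace $A(w)$ by $(I-ww\T/\norm w^2)A(w)$ for $w\ne0$, and $B(w)$ by $\Pi_{\norm w}(B(w))$. The values on the curve are unchanged, and~\eqref{eq:AB} now holds everywhere. The new $A$ is still Lipschitz, since the old one is $O(\norm w)$ and the derivative of the projector is $O(1/\norm w)$. Take
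\begin{equation}\label{eq:real}
\pr=\tau,\qquad\zeq(x)=kEx,\qquad g(z,x)=-\tz+A(\tz),\qquad a(z,x)=B(\tz).
\end{equation}
This subsystem is admissible with $U=\norm{\tz}^2$, $b_1=b_2=L_a=1$, $b_3=b_4=2$, and $L_z=k$. It has time constant $\tau$, gain $k$, and $W=\norm{\tz}$. The pair $(x,\,w+kEx)$ solves~\eqref{eq:full} on $[0,T]$, with $W(0)=r_0$ and $x(T)\notin\cS$. This proves (ii). The final assertion follows from (i) and (ii).\fin

\subsection{Proof of Theorem~\ref{th:margin}}\label{app:margin}

System~\eqref{eq:rel} has the form~\eqref{eq:generic} with $\Lambda=L(1+\delta)$. If $0<\delta<\delta^\star$, the invariance kernel of $\cS$ contains $\cX$, so Lemma~\ref{lem:inv} gives (c) with this $\delta$. The same lemma shows that (c) implies (b).

\emph{Sufficiency.}
Assume (c) and $\tau\le\delta/((1+\delta)(k+L\delta))$. Let $H$ be as in~\eqref{eq:explicit}, and let $s$ be the signed distance of $\cC$ from Appendix~\ref{app:inv}. Fix $x\in\cC$ and $\norm d\le H(x)$. Write $d=\delta\norm{F(x)}e+d_1$ with $e\in\B$ and $\norm{d_1}\le cs(x)$. Set $v:=\varphi(x,d)$ and $v_0:=\varphi(x,\delta\norm{F(x)}e)$, so that
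\[
\norm{v-v_0}\le cs(x),\qquad\norm v\le(1+\delta)\norm{F(x)}+cs(x).
\]
Let $\Phi_t$ be the flow of~\eqref{eq:rel} for this $e$, and set $x_t:=\Phi_t(x)+t(v-v_0)=x+tv+o(t)$. By~\eqref{eq:sd},
\[
s(x_t)\ge\big(2-\exp(\Lambda t)-ct\big)s(x).
\]
Hence $x_t\in\cC$ for small $t$, and $D^+H(x;v)\ge-\delta L\norm v-c(\Lambda+c)s(x)$. Inequality~\eqref{eq:cert} now follows from
\[
\delta/\tau\ge(k+L\delta)(1+\delta),\qquad c/\tau\ge c\,(k+L\delta+\Lambda+c),
\]
which hold by the choice of $\tau$ and $c$. Since $k\tau\le\delta$, all initial conditions in Definition~\ref{def:safe} lie in $\cC_H$. Theorem~\ref{th:exact}(i) gives (a). Letting $\delta\uparrow\delta^\star$ gives the lower bound in~\eqref{eq:sharp}.

\emph{Necessity.}
Let $\delta^\star<\delta<\min\{1,k/L\}$ and $\tau\ge\delta/((1-\delta)(k-L\delta))$. Take a solution $x$ of~\eqref{eq:rel} from $\cX$ that leaves $\cS$. Solve $\dot r=-r/\tau+k\norm{\dot x}$ with $r(0)=k\tau\norm{F(x(0))}$, and set $q:=r-\delta\norm{F(x)}$. Then $q(0)\ge0$. Since $\norm{\dot x}\ge(1-\delta)\norm{F(x)}$, almost everywhere we have
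\[
\dot q\ge-q/\tau-\delta\norm{F(x)}/\tau+(k-L\delta)\norm{\dot x}\ge-q/\tau.
\]
Thus $r\ge\delta\norm{F(x)}$, so $(x,r)$ solves~\eqref{eq:env} and $r(0)>H^\star(x(0))$. By Theorem~\ref{th:exact}(ii), some member of $\cF(\tau,k)$ is not safe from $\cX$. Letting $\delta\downarrow\delta^\star$ gives the upper bound in~\eqref{eq:sharp}. In particular, $\delta^\star=0$ forces $\tau^\star(k)=0$, so (a) implies (b).\fin

\begin{remark}
In~\eqref{eq:real}, $L_a$ bounds the growth of $a$ but not its Lipschitz constant. The equivalence in Theorem~\ref{th:margin} does not depend on this distinction. In the necessity argument $r_0>0$, so $\norm d<\rho$ in Step~5 of Appendix~\ref{app:exact}. Repeat Step~6 with the curve $\col(w,d,(\rho^2-\norm d^2)^{1/2})$, whose norm is $\sqrt2\rho$, with $2k$ in place of $k$ and $E$ padded by zeros. The orthogonality in~\eqref{eq:AB} still follows from~\eqref{eq:rho}, and $a$ can now be a coordinate projection. The result is a member of $\cF(\tau,2k)$ that is not safe from $\cX$.\fin
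\end{remark}

\subsection{Proof of Theorem~\ref{th:universal}}\label{app:universal}

The idea is to store a sequence of pulses in the initial condition of the fast subsystem. A lag, excited by the motion of the plant, sustains their amplitude, and the pulses steer the plant along an unsafe solution of~\eqref{eq:rel}. In this appendix, $\pi$ denotes the number. We first build the pulse generator.

\begin{lemma}\label{lem:gen}
For all $n$ and $N\ge2$, there are a unit sphere $\Sigma\subset\R^q$, a Lipschitz tangent vector field $Z$ on $\Sigma$, and a Lipschitz map $Y:\Sigma\to\B\subset\R^n$ with the following property. For every sequence $(u_j)_{j\in\mathbb Z}$ in $\B$ with at most $N$ distinct values, some solution of $d\xi/ds=Z(\xi)$ satisfies $Y(\xi(s))=\sin^2(\pi s)\,u_{\lfloor s\rfloor}$ for all $s\in\R$.\fin
\end{lemma}

\emph{Proof.}
Write $u_j=\Theta_{\sigma_j}$, with a table $\Theta\in\B^N$ and indices $\sigma_j\in\{1,\dots,N\}$. Define
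\begin{align*}
\vartheta_j&:=\col\Big(\sum_{i\ge0}\sigma_{j+i}(2N)^{-i},\ \sum_{i\ge0}\sigma_{j-1-i}(2N)^{-i}\Big),\qquad u(s):=\sin^2(\pi s)\,u_{\lfloor s\rfloor},\\
\Gamma(s)&:=\col\big(1,\ \Theta,\ \cos2\pi s,\ \sin2\pi s,\ \sin^2(\pi s)\,\vartheta_{\lfloor s\rfloor},\ \cos^2(\pi s)\,\vartheta_{\lfloor s+1/2\rfloor}\big).
\end{align*}
Each weight vanishes to second order where its index changes. Hence $\Gamma$, $\Gamma'$, and $u$ are bounded and Lipschitz in $s$, uniformly in $(\sigma,\Theta)$. Below, implicit constants depend only on $n$ and $N$.

If two of the series first differ in the term $i$, their sums differ by at least $(2N)^{-i}/2$ and at most $(2N)^{1-i}$. For two sequences $\sigma\ne\hat\sigma$, both $\norm{\vartheta_0-\hat\vartheta_0}$ and $\norm{\vartheta_1-\hat\vartheta_1}$ are therefore comparable to $(2N)^{-J}$, where $J:=\min\{|j|\mid\sigma_j\ne\hat\sigma_j\}$. Also $|\sigma_0-\hat\sigma_0|=O((2N)^{-J})$.

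Take two triples $(\sigma,\Theta,s)$ and $(\hat\sigma,\hat\Theta,\hat s)$, and let $D:=\norm{\Gamma(s)-\hat\Gamma(\hat s)}$. We claim that
\begin{equation}\label{eq:genlip}
\norm{\Gamma'(s)-\hat\Gamma'(\hat s)}+\norm{u(s)-\hat u(\hat s)}=O(D).
\end{equation}
After shifting each sequence and its time by an integer, we may assume $s\in[0,1)$ and $|s-\hat s|\le1/2$. The circle coordinates give $|s-\hat s|=O(D)$. By Lipschitz continuity in $s$, it then suffices to treat $\hat s=s$. One of the two weights is at least $1/2$, so $\norm{\vartheta_j-\hat\vartheta_j}=O(D)$ for $j=0$ or for $j=1$. By the previous paragraph this holds for both, and $|\sigma_0-\hat\sigma_0|=O(D)$. Since $\norm{\Theta-\hat\Theta}\le D$, the claim follows.

Set $\xi:=\Gamma/\norm\Gamma$. Its first coordinate $\xi_1$ is bounded away from zero, and $\Gamma=\xi/\xi_1$. By~\eqref{eq:genlip}, $d\xi/ds$ and $u$ are well-defined Lipschitz functions of $\xi$ on the union of all these curves. Extend both to Lipschitz maps on $\Sigma$. Projecting the first onto the tangent space and the second onto $\B$ gives $Z$ and $Y$.\fin

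\emph{Step 1: the test subsystem.}
Let $\mathcal N$ be a finite $1/4$-net of the unit sphere of $\R^n$, and apply Lemma~\ref{lem:gen} with $N=|\mathcal N|+2$. For $z_1\in\R^n$ and $z_2\in\R^q$, define
\begin{equation}\label{eq:test}
\pr\dot z_1=x-z_1,\qquad
\pr\dot z_2=-z_2+\Pi_{\norm{x-z_1}}(2z_2)+\norm{z_2}Z\Big(\frac{z_2}{\norm{z_2}}\Big),\qquad
d=\norm{z_2}Y\Big(\frac{z_2}{\norm{z_2}}\Big).
\end{equation}
The terms containing $Z$ and $Y$ are set to zero at $z_2=0$. All these maps are globally Lipschitz, and $\zeq(x)=\col(x,0)$. Write $w:=x-z_1$ and $\rho:=\norm{z_2}$. For $U=\norm{\tz}^2$ we have
\[
\nabla U\T g\le2\big(-\norm w^2-\rho^2+\rho\norm w\big)\le-\norm{\tz}^2.
\]
Thus~\eqref{eq:test} is admissible, with $W=\norm{\tz}$, $k=1$, and $\tau=2\pr$. For $\rho>0$, the direction $\xi:=z_2/\rho$ satisfies $\pr\dot\xi=Z(\xi)$, and
\begin{equation}\label{eq:polar}
\dot x=F(x)+\rho u,\qquad\dot w=-w/\pr+\dot x,\qquad\pr\dot\rho=-\rho+\min\{2\rho,\norm w\},\qquad u:=Y(\xi).
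\end{equation}

Let $c_0\le1/16$, to be fixed below, and let $\pr$ be as in the theorem. Set $\delta:=c_0\pr>\delta^\star$. There is a \emph{guide} $y$ with
\[
\dot y=F(y)+d_y,\qquad\norm{d_y}\le\delta\norm{F(y)},\qquad y(0)\in\cX,\qquad y(T)\notin\cS.
\]
Its nominal speed $M_y:=\norm{F(y)}$ satisfies $|\dot M_y|\le2LM_y$. It is positive, since otherwise $y$ would be constant. We start~\eqref{eq:polar} at
\[
x(0)=y(0),\qquad w(0)=\pr F(y(0)),\qquad\rho(0)=\pr M_y(0).
\]
Then $W(0)=\sqrt2\,\pr M_y(0)\le k\tau M_y(0)$, as Definition~\ref{def:safe} requires. It remains to choose $u$, and hence $\xi(0)$, so that $x(T)=y(T)$.

\emph{Step 2: the amplitude follows the speed.}
Let $M_x:=\norm{F(x)}$. We show that, for every signal $u$ with values in $\B$,
\begin{equation}\label{eq:amp}
\pr M_x/2\le\rho\le2\pr M_x,\qquad|\dot M_x|\le2LM_x.
\end{equation}
Set $P:=\rho/(\pr M_x)$ and $Q:=\norm{w-\pr F(x)}/(\pr M_x)$, so that $P(0)=1$ and $Q(0)=0$. Consider the maximal interval on which $M_x>0$, $1/2<P<2$, and $Q<1/4$. There $\norm{\dot x}\le2M_x$, so $\norm{\frac{d}{dt}F(x)}\le2LM_x$ and $M_x$ cannot reach zero in finite time. Moreover,
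\[
\tfrac{d}{dt}\big(w-\pr F(x)\big)=-\big(w-\pr F(x)\big)/\pr+\rho u-\pr\tfrac{d}{dt}F(x),
\]
and $\min\{2\rho,\norm w\}/(\pr M_x)\in[3/4,5/4]$. Since $\pr(1+L)\le1/16$, almost everywhere we have
\[
\pr\dot Q\le\tfrac18-\tfrac78Q,\qquad\tfrac34-\tfrac98P\le\pr\dot P\le\tfrac54-\tfrac78P.
\]
Hence $Q\le1/7$ and $2/3\le P\le10/7$. The interval is therefore $[0,\infty)$, and~\eqref{eq:amp} holds.

\emph{Step 3: the effect of one pulse.}
Let $t_j:=T+(j-\tfrac12)\pr$, and take $u(t)=\sin^2(\pi(t-t_j)/\pr)\,u_j$ on $[t_j,t_{j+1}]$. These intervals cut $[0,T]$ into windows. The \emph{last} window is $[\max\{0,T-\pr/2\},T]$. All the others are \emph{full}, of length $\pr$, except possibly the first. The mean of the weight $\sin^2$ is $1/2$ on a full window and at least $1/2$ on the last.

Let $\Delta:=x-y$. Consider a window $[t',t'']$ of length $\ell$, write $M:=M_y(t')$, and suppose that
\begin{equation}\label{eq:ind}
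\norm{\Delta(t')}\le\pr^2M_y(t')/16.
\end{equation}
We have $\Delta(t'')=\Delta(t')+Iu_j+R$, where
\[
I:=\int_{t'}^{t''}\rho\sin^2\big(\pi(t-t_j)/\pr\big)\,dt,\qquad R:=\int_{t'}^{t''}\big(F(x)-F(y)-d_y\big)\,dt.
\]
In the following estimates, implicit constants are absolute and do not depend on $u_j\in\B$. By~\eqref{eq:amp}, \eqref{eq:ind}, and $\pr L\le c_0$, both $M_x$ and $M_y$ equal $M(1+O(c_0))$ on the window. Thus $\norm{\dot\Delta}\le L\norm\Delta+O(\pr M)$, and Gronwall's inequality gives $\norm\Delta=O(\pr^2M)$. It follows that $\norm R=O\big((L\pr^2+\delta)\ell M\big)=O(c_0\pr\ell M)$. We fix $c_0$ small enough that
\begin{gather*}
\norm R\le\pr\ell M/1000,\qquad M_y(t'')\ge0.99M,\\
I\ge\pr\ell M/5\ \text{ on full and last windows},\qquad I\le2\pr^2M\ \text{ on full windows}.
\end{gather*}

\emph{Step 4: tracking the guide.}
Condition~\eqref{eq:ind} holds at time zero. If the first window is neither full nor last, choose $u_j=0$ on it. The bound on $R$ then gives~\eqref{eq:ind} at its end.

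On a full window, choose $u_j=\nu/50$, where $\nu\in\mathcal N$ is within $1/4$ of $-\Delta(t')/\norm{\Delta(t')}$. If $\Delta(t')=0$, any $\nu\in\mathcal N$ will do. The step $\lambda:=I/50$ lies between $\pr^2M/250$ and $\pr^2M/25$, so
\[
\norm{\Delta(t'')}\le\big|\norm{\Delta(t')}-\lambda\big|+\frac\lambda4+\norm R
\le\Big(\max\Big\{\frac1{16}-\frac3{1000},\frac1{20}\Big\}+\frac1{1000}\Big)\pr^2M
\le\frac{0.99}{16}\pr^2M.
\]
By induction, \eqref{eq:ind} holds at the start of the last window.

\emph{Step 5: reaching the unsafe point.}
On the last window, either $t'=0$ and $\Delta(t')=0$, or $\ell=\pr/2$ and $I\ge\pr^2M/10$. In both cases $\norm{\Delta(t')}+\norm R\le I$ for every choice of the last pulse $u_0\in\B$. The quantities $I$ and $R$ depend continuously on $u_0$. By Brouwer's theorem, the map $u_0\mapsto-(\Delta(t')+R)/I$ has a fixed point in $\B$, and for this choice $\Delta(T)=0$.

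Set all unused $u_j$ to zero. The sequence takes at most $|\mathcal N|+2$ values, so Lemma~\ref{lem:gen}, with $s=(t-t_0)/\pr$, provides a $\xi(0)$ that generates $u$. With $z_1=x-w$ and $z_2=\rho\xi$, we obtain a solution of the interconnection with $x(T)=y(T)\notin\cS$. If $\delta^\star=0$, this applies to every sufficiently small $\pr$, so (d) fails.\fin

\subsection{Proof of Theorem~\ref{th:lag}}\label{app:lag}

Suppose that~\eqref{eq:angle} holds, and let $\delta:=\eta/\max_\cS\norm{\nabla h}$. On $\{h=0\}$, where $\nabla h\ne0$, every velocity $v$ of~\eqref{eq:rel} satisfies $\nabla h\T v\ge0$ and is therefore tangent to $\cS$. Lemma~\ref{lem:inv} gives (b), and Theorem~\ref{th:margin} gives (a), (c), and (d).

Suppose now that~\eqref{eq:angle} fails for every $\eta>0$. There are points $x_j$ with $h(x_j)=0$ and $\nabla h(x_j)\T F(x_j)<M_j/j$, where $M_j:=\norm{F(x_j)}$. The strict inequality forces $M_j>0$. Along a subsequence, $x_j\to x_\star$ and $F(x_j)/M_j\to\nu$. Let $\Lambda_h$ be a Lipschitz constant of $\nabla h\T F$ on $\cS+\B$. Set $K:=24(\Lambda_h+1)$, and choose $\beta$ with $\nabla h(x_\star)\T G(x_\star)\beta=-K$.

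Start the interconnection with~\eqref{eq:lag} at $x(0)=x_j$ and $z(0)=\nu\T x_j$. The error $w:=\nu\T x-z$ satisfies $\dot w=-w/\pr+\nu\T\dot x$ and $w(0)=0$. With $\ell(t):=\int_0^t\norm{\dot x}$, we have
\[
|w|\le\ell,\qquad\norm{\dot x-F(x_j)}\le(L+\norm\beta)\ell.
\]
Let $(L+\norm\beta)\pr\le1/8$ and $t\in[0,\pr]$. Gronwall's inequality gives $\ell(t)\le2M_jt$, so $\norm{\dot x-F(x_j)}\le M_j/4$. For large $j$, it follows that $\nu\T\dot x\ge M_j/2$ and $w(t)\ge M_jt/6$.

By continuity, $\nabla h(x)\T\frac{\partial\varphi}{\partial d}(x,d)\beta\le-K/2$ on a ball centered at $(x_\star,0)$, which we take of radius at most one. The sequence $M_j$ is bounded. Hence, for every sufficiently small $\pr$ and all large $j$, the pair $(x(t),d(t))$ stays in this ball on $[0,\pr]$. Therefore
\[
\dot h\le\frac{M_j}{j}+\Lambda_h\ell(t)-\frac K2w(t)\le M_j\Big(\frac1j-2t\Big).
\]
Integration gives $h(x(\pr))\le M_j(\pr/j-\pr^2)$, which is negative for $j>1/\pr$. The lag~\eqref{eq:lag} is admissible with $U=\tz^2$, so (d) fails. By Theorem~\ref{th:margin}, conditions (a), (b), and (c) fail as well.\fin

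\end{document}
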